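# Least Informative Quantum States and the Minimax Variance of Location under Symmetric Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve Huber's minimax variance problem for a real location parameter when the statistician may choose any quantum measurement. The parameter lies in a bounded interval, the model state and the contamination level ε are known, and model and contamination are symmetric. For every such model, the minimax variance is the reciprocal of the least quantum Fisher information in the neighborhood. For a pure model with even amplitude φ, we find a least informative state whenever that information is finite. Huber's bound for the density |φ|², if positive, is strictly beaten at every ε when φ is differentiable. For the normal amplitude the information lost is at most 3ε, against Huber's (2+o(1))ε log(1/ε). If φ is piecewise $H^1$ and has a jump, the minimax mean squared error has order $1/(n\log^4 n)$, and we find its constant. Estimators based on observed positions cannot improve on order $1/n$ in that case.

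## 1. Introduction

In the location problem of Huber (1964), one observes $n$ independent variables with distribution $F(x-\theta)$, where $F$ is known only to belong to

$$\mathcal P_\varepsilon(G)=\{(1-\varepsilon)G+\varepsilon H:\ H\text{ symmetric}\}.$$

Here $G$ is a symmetric model distribution with density $g$. Accuracy is limited by the least Fisher information

$$J_c=\inf\Big\{\int f'^2/f:\ F\in\mathcal P_\varepsilon(G)\Big\}.$$

Huber found the minimizing density $f_0$ for log-concave $g$. Collins and Wiens (1985) and the source paper [S] removed log-concavity. In [S], $f_0/(1-\varepsilon)$ is the lower envelope of the curves $b\cosh^2(k(x-c)/2)$ lying above $g$, and the score $\psi=-f_0'/f_0$ satisfies

$$k^2+2\psi'-\psi^2\ge0. \tag{1}$$

The arcs of this envelope solve an equation that is linear in the square root of the density. For one familiar kind of density with many peaks, the square root has a meaning of its own. The diffraction pattern of a point source is $g=|\varphi|^2$, where $\varphi$ is the amplitude of a photon. Recording where each photon lands is only one possible measurement; one may instead sort photons into modes [Tsang, Nair and Lu (2016)].

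For real $\varphi$ in the Sobolev space $H^1$, and without contamination, the position already carries all the quantum Fisher information for location. We ask whether Huber's bound is likewise the true limit under contamination. In general it is not, and we determine the limit that replaces it.

A *state* is a positive operator of trace one on $L^2(\mathbb R)$. It is *symmetric* if it commutes with the reflection $\Pi\chi(x)=\chi(-x)$. Put $S=-2i\,d/dx$, so that $U_\theta=e^{-i\theta S/2}$ is translation by $\theta$, and write $\rho_\theta=U_\theta\rho U_\theta^*$. Fix a symmetric model state $\sigma$, a level $0<\varepsilon<1$ and a bound $a>0$. Let

$$\mathcal N_\varepsilon=\{(1-\varepsilon)\sigma+\varepsilon\tau:\ \tau\text{ a symmetric state}\}.$$

An *estimator* $T$ is any real-valued measurement (positive operator valued measure) on $\rho_\theta^{\otimes n}$. The minimax risk is

$$R_n=\inf_T\ \sup_{|\theta|\le a,\ \rho\in\mathcal N_\varepsilon}E(T-\theta)^2 .$$

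Measuring positions gives Huber's problem, with $G$ the position distribution of $\sigma$, and every symmetric contaminating density arises in this way. By the van Trees inequality [Gill and Levit (1995)], estimators that use only positions have maximum risk at least $1/(nJ_c+\pi^2/a^2)$.

Without contamination, the information bound is due to Helstrom (1976). For its attainment by adaptive measurements, see Barndorff-Nielsen and Gill (2000). In finite dimensions, the information is the convex roof of the variance of $S$ [Tóth and Petz (1; rank two), Yu (2013)]. Apellaniz et al. (2017) used the dual form of this fact, on which (2) below is modeled. Aliakbarpour et al. (2025) obtained rates for finite-dimensional tomography with corrupted outcomes. I know of no earlier determination of a minimax variance or a least informative state under contamination.

Call a bounded operator *band-limited to $N$* if it equals its compression to the spectral subspace $\{|S|\le N\}$. For such an operator put $L'=\frac i2[S,L]$. The same commutator sends multiplication by $\psi$ to multiplication by $\psi'$. We use the quantum Fisher information in the variational form

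$$I(\rho)=\sup_L\ \operatorname{tr}\rho\,(2L'-L^2),$$

where $L$ ranges over self-adjoint band-limited operators.

For $k>0$, call a bounded operator $W\ge0$ *$k$-admissible* if

$$\langle\chi,W\chi\rangle\le\|(S-y)\chi\|^2+k^2\|\chi\|^2\qquad(y\in\mathbb R,\ \chi\in H^1). \tag{2}$$

Define

$$\Lambda(k)=\sup\{\operatorname{tr}\sigma W:\ W\text{ is $k$-admissible}\},\qquad J=\sup_{k>0}\{(1-\varepsilon)\Lambda(k)-k^2\}.$$

**THEOREM 1:** *Let $\sigma$ be any symmetric state. Then:*

*(i) $0<J\le\infty$, and $J=\inf\{I(\rho):\rho\in\mathcal N_\varepsilon\}$.*

*(ii) $R_n\ge1/(nJ+\pi^2/a^2)$ for every $n$, and $nR_n\to1/J$. The same limit is obtained by measuring the copies adaptively, one at a time.*

In the remaining theorems, $\sigma=|\varphi\rangle\langle\varphi|$ is the projection on an even unit vector $\varphi$, and $g=|\varphi|^2$. Inside probabilities and expectations, $S$ denotes a random variable with the even density

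$$p(s)=\frac1{4\pi}\Big|\int e^{-isx/2}\varphi(x)\,dx\Big|^2 .$$

For a measure $\mu$ on $\mathbb R$, put

$$K_y(s)=\frac1{(s-y)^2+k^2},\qquad C_\mu(s)=\int K_y(s)\,\mu(dy).$$

**THEOREM 2:** *Let $\varphi$ be any even unit vector. Then:*

*(i) $\Lambda(k)=\inf_\mu E[1/C_\mu(S)]$, the infimum being over probability measures.*

*(ii) $J<\infty$ if and only if $\sum_{j\in\mathbb Z}P(j\le S<j+1)^{1/2}<\infty$.*

*(iii) If $J<\infty$, the infimum in (i) is attained at a unique $\mu=\mu_k$. For each $\varepsilon$ there is a $k$ such that*

$$\rho_0=(1-\varepsilon)\int|\chi_y\rangle\langle\chi_y|\,\mu(dy),\qquad \chi_y=\frac{K_y(S)}{C_\mu(S)}\,\varphi, \tag{3}$$

*belongs to $\mathcal N_\varepsilon$ and has $I(\rho_0)=J$. If $\varphi\in H^2$, then $\mu_k$ has finite support, so $\rho_0$ has finite rank.*

The quantum problem is thus solved by fitting a Cauchy mixture in the frequency domain. The classical least informative density decides when the two problems have the same value.

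**THEOREM 3:** *Let $\varphi$ be any even unit vector. Then:*

*(i) $J\ge J_c$. If $J<\infty$, equality holds if and only if some translate of $\sqrt{1-\varepsilon}\,\varphi/\sqrt{f_0}$ is a characteristic function times a constant of modulus one.*

*(ii) If $\varphi$ is everywhere differentiable and $J_c<\infty$, then $J>J_c$.*

*(iii) If $\varphi\in H^2$, then $J\ge4\int|\varphi'|^2-C\varepsilon$, with $C$ independent of $\varepsilon$. If $\varphi$ is the square root of the standard normal density, then $J\ge1-3\varepsilon$.*

For the square root of the Laplace density $\frac12e^{-|x|}$, the ratio in (i) is $e^{-\varepsilon|x|/2}$, so Huber's bound cannot be improved.

For the normal density, Huber's solution is

$$J_c=(1-\varepsilon)(2\Phi(k)-1),\qquad 2\Phi'(k)/k-2\Phi(-k)=\varepsilon/(1-\varepsilon).$$

This gives $1-J_c\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$, and Theorem 3 removes the logarithm. At $\varepsilon=.01$ and $.05$, Huber's minimax variances are 1.065 and 1.256, while $1/J$ is at most 1.031 and 1.177.

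When the amplitude has a jump, the order of the risk changes.

**THEOREM 4:** *Let $\varphi$ be an even unit vector which is in $H^1$ on each interval of a finite partition of $\mathbb R$. Suppose that the sum $\Delta^2$ of the squared moduli of its jumps is positive. Then $J_c<\infty$, but for each fixed $0<\varepsilon<1$,*

$$n(\log n)^4R_n\longrightarrow\frac{\pi^4}{c(\varepsilon)\Delta^4},\qquad c(\varepsilon)=\max_{z>0}\{(1-\varepsilon)z^2(1+z)^2-z^4\}.$$

For example, the square root of the uniform density on $[-\frac12,\frac12]$ has $\Delta^2=2$.

## 2. Proof

**The Operator Inequality and Its Solution:** We first construct the counterpart of (1). The argument is the storage function proof of the Kalman–Yakubovich–Popov lemma [see Willems (1971)].

**Lemma 1.** *Let $W=cW_0$, where $0<c<1$ and $W_0$ is $k$-admissible, commutes with $\Pi$, and is band-limited to $N$. Then there is a self-adjoint $L$, band-limited to $N$, such that*

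$$\Pi L\Pi=-L,\qquad\|L\|\le k,\qquad k^2+2L'-L^2\ge W. \tag{4}$$

*Proof.* Work on the subspace $\{|S|\le N\}$, where $S$ is bounded. For a vector $v$ and a square integrable vector function $w$ on $(0,\infty)$, let

$$\dot z=(iS-k)z+w,\qquad z(0)=v .$$

Then $W^{1/2}z=Ov+\Gamma w$, where $O$ and $\Gamma$ are bounded maps into the square integrable vector functions.

If $v=0$, the Fourier transforms in time satisfy $\hat w(y)=(k+iy-iS)\hat z(y)$. By (2) and Plancherel's theorem, $\|\Gamma\|^2\le c<1$. Hence

$$\sup_w\int_0^\infty\big(\langle z,Wz\rangle-\|w\|^2\big)\,dt=\langle v,Xv\rangle,\qquad X=O^*(1-\Gamma\Gamma^*)^{-1}O\ge0 .$$

Use a constant $w$ up to time $t$ and optimize afterwards. This gives

$$\langle v,Xv\rangle\ge\int_0^t\big(\langle z,Wz\rangle-\|w\|^2\big)+\langle z(t),Xz(t)\rangle .$$

Differentiating at $t=0$ with $w=Xv$, we obtain

$$W+X^2-2kX-i[S,X]\le0. \tag{5}$$

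Evaluate (5) on approximate eigenvectors of $X$ for the value $\|X\|$. The commutator term tends to zero, so $\|X\|\le2k$.

By (5), the operator $L_1=X-k$ satisfies $k^2+2L_1'-L_1^2\ge W$. Since $\Pi S\Pi=-S$, so does $L_2=k-\Pi X\Pi$. Their average $L=(X-\Pi X\Pi)/2$ has $L^2\le(L_1^2+L_2^2)/2$, and therefore satisfies (4). Extend $L$ by zero. ∎

Admissibility is preserved by compression to $\{|S|\le N\}$ and by averaging $W$ with $\Pi W\Pi$. So $\Lambda(k)$ is also the supremum over the operators $W$ of Lemma 1. By (4),

$$I(\rho)\ge J\qquad(\rho\in\mathcal N_\varepsilon). \tag{6}$$

By the Cauchy–Schwarz inequality,

$$|\eta\rangle\langle\eta|\ \text{ is $k$-admissible whenever }\ \sup_y\langle\eta,K_y(S)\eta\rangle\le1. \tag{7}$$

Choose $\eta$ with bounded Fourier transform and $\langle\eta,\sigma\eta\rangle>0$. Since $\int K_y=\pi/k$, the supremum in (7) is at most a constant times $1/k$. Rescaling $\eta$ shows that $\Lambda(k)$ is at least a positive constant times $k$. Taking $k$ small gives $J>0$.

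**The Estimator:** We use $L$ as the score in a stochastic approximation, following the classical idea of Martin and Masreliez (1975).

**Lemma 2.** *With $W,L,N,k$ as in Lemma 1 and $r>0$, put*

$$J'=(1-\varepsilon)\inf_{|t|\le2r}\operatorname{tr}\sigma_tW-k^2-4rNk^2 .$$

*Suppose that $J'>0$ and $r^2(J'+k^2)\le1$. Given $s_0$ with $|s_0-\theta|\le r$, measurements on $n$ single copies produce $s_n$ with $E(s_n-\theta)^2\le1/(nJ')$ for every $\rho\in\mathcal N_\varepsilon$.*

*Proof.* At step $j$, measure $U_{s_j}LU_{s_j}^*$ on a new copy, with outcome $Y_j$. Let $s_{j+1}$ be the projection of $s_j+\gamma_jY_j$ on $[s_0-r,s_0+r]$, where $\gamma_j=1/(r^{-2}+jJ')$.

Put

$$A(t)=\operatorname{tr}\rho_tL,\qquad B(t)=\operatorname{tr}\rho_tL^2,\qquad \bar B=\sup_{|t|\le2r}B(t)\le k^2.$$

Given the past, $Y_j$ has mean $A(t_j)$ and second moment $B(t_j)$, where $t_j=\theta-s_j\in[-2r,2r]$. By symmetry, $A(0)=0$.

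Since $|B'|\le Nk^2$, (4) gives

$$2A'(t)\ge B(t)+(1-\varepsilon)\operatorname{tr}\sigma_tW-k^2\ge\bar B+J'\qquad(|t|\le2r).$$

Thus $2tA(t)\ge(\bar B+J')t^2$, and

$$Et_{j+1}^2\le\{1-\gamma_j(\bar B+J')\}\,Et_j^2+\gamma_j^2\bar B .$$

The factor in braces is nonnegative. If $Et_j^2\le\gamma_j$, then $\bar B$ cancels, and

$$Et_{j+1}^2\le\gamma_j(1-\gamma_jJ')\le\gamma_{j+1}.$$

Since $t_0^2\le\gamma_0$, the lemma follows by induction. ∎

We obtain $s_0$ from positions. The symmetric measures $F\ge(1-\varepsilon)G$ of mass at most one form a vaguely compact set. A nonzero finite measure has at most one center of symmetry. Write $F_\theta$ for the translate of $F$. By compactness, given $r$ there are $\delta>0$ and a finite vector $f$ of continuous, compactly supported functions such that

$$\Big|\int f\,dF_\theta-\int f\,d\tilde F_{\tilde\theta}\Big|\le3\delta\quad\Longrightarrow\quad|\theta-\tilde\theta|<r$$

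for all such $F,\tilde F$ and all $\theta,\tilde\theta\in[-a,a]$.

Take a finite $\delta$-net among the values $\int f\,dF_\theta$. Measure $\lceil\sqrt n\,\rceil$ positions, and let $s_0$ be the center belonging to the net point nearest the sample mean of $f$. By Hoeffding's inequality, $P(|s_0-\theta|>r)=o(1/n)$ uniformly.

Apply Lemma 2 to the remaining copies and project the result on $[-a,a]$. Choosing first $k,W$ and then $r$, we can make $J'$ exceed any number below $J$. Hence

$$\limsup nR_n\le1/J. \tag{8}$$

**The Lower Bound:** An *ensemble* for a positive trace class operator $\rho$ is a representation

$$\rho=\int|\chi_\omega\rangle\langle\chi_\omega|\,\nu(d\omega),$$

together with a real measurable function $y_\omega$. Its *cost* is $\int\|(S-y_\omega)\chi_\omega\|^2\,\nu(d\omega)$. The identity

$$\langle\chi,(2L'-L^2)\chi\rangle=\|(S-y)\chi\|^2-\|(S-y-iL)\chi\|^2$$

shows that $I(\rho)$ is at most the cost.

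Two operations on ensembles will be used. Averaging with the reflected ensemble $(\Pi\chi_\omega,-y_\omega)$ makes $\rho$ symmetric without changing the cost. Adding a wide centered Gaussian vector increases the trace by any prescribed amount at arbitrarily small cost.

Suppose that a state $\rho$ has an ensemble of finite cost $e$. Regard $\Psi=(\chi_\omega)$ as a unit vector in $L^2(\mathbb R)\otimes L^2(\nu)$. Let $D$ be the operator $S-y_\omega$ minus its mean in $\Psi$, and put

$$\Psi_\theta=(e^{-i\theta D/2}\Psi)^{\otimes n}.$$

The partial trace of $|\Psi_\theta\rangle\langle\Psi_\theta|$ over the auxiliary factors is $\rho_\theta^{\otimes n}$. Moreover, $\|d\Psi_\theta/d\theta\|^2\le ne/4$.

We now repeat the van Trees argument. An estimator $\mathcal M(dt)$ may be assumed to take values in $[-a,a]$. Put $\bar T=\int t\,\mathcal M(dt)$. By Naimark's dilation theorem, its risk at $\theta$ is at least $\|(\bar T-\theta)\Psi_\theta\|^2$.

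Let $\xi_\theta=a^{-1/2}\cos(\pi\theta/2a)\,\Psi_\theta$. Integrating the derivative of $\langle\xi_\theta,(\bar T-\theta)\xi_\theta\rangle$ over $[-a,a]$ gives

$$1=2\operatorname{Re}\int\langle\xi_\theta',(\bar T-\theta)\xi_\theta\rangle\,d\theta.$$

Also $4\int\|\xi'_\theta\|^2d\theta\le ne+\pi^2/a^2$. By the Cauchy–Schwarz inequality,

$$\sup_{|\theta|\le a}\|(\bar T-\theta)\Psi_\theta\|^2\ge\frac1{ne+\pi^2/a^2}. \tag{9}$$

**Equality of the Bounds:** Suppose $J<\infty$; otherwise (6) and (8) already prove Theorem 1. Consider triples $(\sigma',m,e)$, with $\sigma'$ self-adjoint and of trace class, such that some operator $\rho\ge\sigma'$ has trace at most $m$ and a finite ensemble of cost at most $e$. These triples form a convex cone. We claim that its norm closure contains $((1-\varepsilon)\sigma,1,J)$.

If not, the Hahn–Banach theorem gives numbers $\alpha,\beta$ and a bounded self-adjoint $W$ such that

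$$\operatorname{tr}\sigma'W\le\alpha m+\beta e\ \text{ on the cone},\qquad(1-\varepsilon)\operatorname{tr}\sigma W>\alpha+\beta J .$$

Taking $\rho=0$ shows that $\alpha,\beta\ge0$ and $W\ge0$. Increase $\alpha$ and $\beta$ slightly so that both are positive. Ensembles consisting of one vector show that $W/\beta$ is $k$-admissible for $k^2=\alpha/\beta$. The strict inequality then contradicts the definition of $J$, which proves the claim.

After symmetrizing and adjusting traces, we obtain symmetric states $\rho^{(j)}$ with ensembles of cost at most $J+o(1)$. The negative part of $\rho^{(j)}-(1-\varepsilon)\sigma$ tends to zero in trace norm. Taking the normalized positive part as $\tau$ shows that the trace distance from $\rho^{(j)}$ to $\mathcal N_\varepsilon$ tends to zero.

For fixed $n$, risks of estimators with values in $[-a,a]$ are uniformly continuous in trace norm. Hence (9) gives $R_n\ge1/(nJ+\pi^2/a^2)$.

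Finally, strong approximation within each band shows that finite rank operators $L$ suffice in the definition of $I$. So $I$ is weak-* lower semicontinuous, and it is clearly subadditive. A weak-* limit point of $\rho^{(j)}$ is symmetric, dominates $(1-\varepsilon)\sigma$, has trace at most one, and has information at most $J$. Adding a wide Gaussian restores the trace. Thus $\inf_{\mathcal N_\varepsilon}I\le J$, and Theorem 1 is proved.

**The Form of $\Lambda(k)$:** From now on $\sigma=|\varphi\rangle\langle\varphi|$. Let $\mu$ be a probability measure with $E[1/C_\mu(S)]<\infty$, and define $\chi_y$ by (3). Put

$$e=\int\|(S-y)\chi_y\|^2\mu(dy),\qquad m=\int\|\chi_y\|^2\mu(dy).$$

Direct substitution gives

$$e+k^2m=E[1/C_\mu(S)],\qquad \int\chi_y\,\mu(dy)=\varphi.$$

By Jensen's inequality, $\int|\chi_y\rangle\langle\chi_y|\,\mu(dy)\ge\sigma$. Together with (2), this yields

$$\Lambda(k')\le e+k'^2m\qquad(k'>0). \tag{10}$$

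In particular, $\Lambda(k)\le E[1/C_\mu(S)]$.

For the converse, let $E_N$ denote expectation restricted to $|S|\le N$, with $N$ large. Let $\Lambda_N$ be the infimum of $E_N[1/C_\mu]$ over measures of mass at most one. For each $s$, $C_\mu(s)$ is vaguely continuous in $\mu$. By Fatou's lemma a minimizer exists, and by scaling it has mass one.

Write $C$ for its transform and $C_t=(1-t)C+tK_y$. Minimality gives $E_N[1/C-1/C_t]\le0$, and therefore

$$E_N\frac{K_y}{CC_t}\le E_N\frac1{C_t}\le\frac{\Lambda_N}{1-t}.$$

Letting $t\to0$, we obtain

$$E_N[K_y/C^2]\le\Lambda_N\qquad(y\in\mathbb R). \tag{11}$$

Thus (7) applies to $\eta=\Lambda_N^{-1/2}\,1_{\{|S|\le N\}}C(S)^{-1}\varphi$, and

$$\Lambda(k)\ge|\langle\eta,\varphi\rangle|^2=\Lambda_N.$$

By Fatou's lemma, a vague limit point $\mu$ of the minimizers satisfies $E[1/C_\mu]\le\lim\Lambda_N\le\Lambda(k)$. This proves Theorem 2(i), and shows that the infimum is attained when it is finite.

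By strict convexity of $1/x$, two minimizers have transforms that agree wherever $p>0$, up to a null set. The transforms are analytic, so they agree everywhere. The Fourier transform of $K_0$ has no zeros, so the minimizers coincide. The unique minimizer $\mu_k$ is symmetric, since $p$ is even.

The formula for $\Lambda$ also shows that $\Lambda(k)$ increases and $\Lambda(k)/k^2$ decreases. Hence $\Lambda$ is continuous when it is finite.

**The Least Informative State:** Put $p_j=P(j\le S<j+1)$ and $Z=\sum\sqrt{p_j}$. The sum over $j$ of $\sup_{[j,j+1]}C_\mu$ is bounded by a constant depending only on $k$. By the Cauchy–Schwarz inequality, $Z^2$ is at most this constant times $\Lambda(k)$. Thus $Z=\infty$ implies $J=\infty$.

Suppose $Z<\infty$. Take for $\mu$ the density $(3Z)^{-1}\sum\sqrt{p_j}\,1_{[j-1,j+2]}$. This gives the upper bound in

$$\frac k\pi\Big(\int\sqrt p\Big)^2\le\Lambda(k)\le3Z^2\Big/\int_{-1}^1\frac{dy}{y^2+k^2}. \tag{12}$$

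The lower bound follows from the Cauchy–Schwarz inequality and $\int C_\mu=\pi/k$.

Let $e(k)$ and $m(k)$ be the quantities $e,m$ belonging to $\mu_k$. If $k_j\to k$, Fatou's lemma and uniqueness show that $\mu_{k_j}\to\mu_k$ vaguely. Another application of Fatou's lemma shows that $e(k)$ and $m(k)$ are lower semicontinuous. Since $e(k)+k^2m(k)=\Lambda(k)$ is continuous, both are continuous.

As $k\to\infty$ with $\mu$ held fixed, $k^2C_\mu$ increases to one. Dominated convergence gives

$$1\le m(k)\le\Lambda(k)/k^2\to1.$$

For small $k$, (10) and (12) give $c_1k'\le c_2k+k'^2m(k)$, with positive constants $c_1,c_2$. Taking $k'=2c_2k/c_1$ shows that $m(k)\to\infty$ as $k\to0$.

There is therefore a $k$ with $m(k)=1/(1-\varepsilon)$. Since $\Pi\chi_y=\chi_{-y}$, the operator (3) belongs to $\mathcal N_\varepsilon$. The cost of its ensemble is

$$(1-\varepsilon)e(k)=(1-\varepsilon)\Lambda(k)-k^2\le J. \tag{13}$$

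By (6), both this cost and $I(\rho_0)$ equal $J$, which is thus finite.

Now let $\varphi\in H^2$, so that $ES^4<\infty$, and write $C=C_{\mu_k}$. Since $1/C(s)=O(1+s^2)$, the function $y\mapsto E[K_y/C^2]$ is analytic and tends to zero at infinity. The proof of (11) shows that it is at most $\Lambda(k)$, and its $\mu_k$-integral is $\Lambda(k)$. It therefore equals $\Lambda(k)$ on the support of $\mu_k$, which must be finite. This proves Theorem 2.

**Comparison with the Envelope:** We may assume $J<\infty$. Then $\int\sqrt p<\infty$, so $\varphi$ is continuous. With $\mu$ and $\chi_y$ as in (3), define elements of $L^2(\mu)$ by

$$v(x)=\big(e^{-iyx/2}\chi_y(x)\big)_y,\qquad \mathbf e_x=\big(e^{-iyx/2}\big)_y .$$

The function $v$ belongs to $H^1(\mathbb R;L^2(\mu))$, and

$$\varphi(x)=\langle\mathbf e_x,v(x)\rangle,\qquad\int\|v\|^2=\frac1{1-\varepsilon},\qquad J=4(1-\varepsilon)\int\|v'\|^2. \tag{14}$$

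In the classical problem, missing mass can be added at arbitrarily small cost, and symmetrization does not increase information. Hence

$$J_c=4(1-\varepsilon)\min\Big\{\int u'^2:\ u\in H^1,\ u\ge|\varphi|,\ \int u^2\le\frac1{1-\varepsilon}\Big\}.$$

The function $\|v\|$ is feasible, and its derivative is bounded in modulus by $\|v'\|$. Thus $J\ge J_c$.

The minimum is attained at a unique $u$, by weak compactness and strict convexity. The function $\|v\|$ constructed for a smaller $\varepsilon$ satisfies the mass constraint strictly, so there is a Lagrange multiplier $k_0^2\ge0$. Consequently

$$-4u''+k_0^2u=\lambda,$$

where $\lambda$ is a nonnegative measure carried by the contact set $\{u=|\varphi|\}$.

No nonzero concave function belongs to $L^2(\mathbb R)$, so $k_0>0$. The mass constraint is therefore active, and $f_0=(1-\varepsilon)u^2$. Moreover,

$$u=(4k_0)^{-1}e^{-k_0|\cdot|/2}*\lambda,$$

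so $\lambda\ne0$ and $u>0$. Under the hypotheses of [S], $u^2$ is the envelope found there.

Suppose $J=J_c$. Then $\|v\|=u$. Write $v=uv_0$, so that $\|v'\|^2=u'^2+u^2\|v_0'\|^2$. By (14), the unit vector $v_0$ is constant. At a contact point $x_0$ we have $|\langle\mathbf e_{x_0},v_0\rangle|=1$. Hence $v_0=\zeta\mathbf e_{x_0}$ with $|\zeta|=1$, and

$$\frac{\varphi(x)}{u(x)}=\zeta\int e^{iy(x-x_0)/2}\mu(dy). \tag{15}$$

Conversely, suppose that (15) holds for some probability measure $\mu$. The vectors $\zeta u(x)e^{iy(x-x_0)/2}$ average to $\varphi$. Weighted by $(1-\varepsilon)\mu$ and symmetrized, they form an ensemble of cost $J_c$ for a member of $\mathcal N_\varepsilon$. So $J\le J_c$, which proves Theorem 3(i).

Under (15), the contact set is a coset of a closed subgroup of $\mathbb R$. It is not all of $\mathbb R$, because $\int u^2>1$, so it is discrete. If $\varphi$ is differentiable, then $u'(x-)\le|\varphi|'(x)\le u'(x+)$ at each contact point. Thus $\lambda$ has no atoms and must vanish. This contradiction proves Theorem 3(ii).

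**Small Contamination:** Let $\varphi\in H^2$, and put $I_0=ES^2=4\int|\varphi'|^2$. Since $ES=0$, expansion gives

$$E[(S^2+k^2)^2K_y(S)]=I_0+k^2+y^2\{E[(y-2S)^2K_y(S)]-1\}.$$

Suppose that

$$E[(y-2S)^2K_y(S)]\le1\qquad(y\in\mathbb R). \tag{16}$$

Then (7) applies to $\eta=(I_0+k^2)^{-1/2}(S^2+k^2)\varphi$. It gives $\Lambda(k)\ge I_0+k^2$, and so

$$J\ge I_0-(I_0+k^2)\varepsilon.$$

We check (16) for large $k$. Put $q(z)=z/(z^2+k^2)$ and $R=(y^2+k^2)^{1/2}$. Using $ES=0$ again, the left side of (16) minus one equals

$$E\big[(S^2-k^2)K_y(S)-2S\{q(y-S)-q(y)\}\big].$$

If $|S|\le R/2$, then $4/(9R^2)\le K_y(S)\le4/R^2$, and $|q'|\le4/R^2$ between $y-S$ and $y$. If $|S|>R/2$, the integrand is at most $S^2/k^2+2|S|/k\le20S^4/(k^2R^2)$. The expectation is therefore at most

$$R^{-2}\big\{12I_0+20k^{-2}ES^4-\tfrac49k^2P(|S|\le k/2)\big\},$$

which is negative for all $y$ when $k$ is large.

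For the normal amplitude, $S$ is standard normal, and we show that (16) holds with $k^2=2$. Put $V(y)=EK_y(S)$ and $V_1(y)=E[(S-y)K_y(S)]$. Gaussian integration by parts gives

$$V_1=-V'-yV,\qquad V_1'=-1+2V-yV_1.$$

Thus $w=e^{y^2/2}V$ satisfies $w''+2w=e^{y^2/2}$. It is even and entire, with expansion

$$w=\sum_{j\ge0}w_j\frac{(y^2/2)^j}{j!},\qquad w_{j+1}=\frac{1-2w_j}{2j+1},\qquad w_0=\frac{e\sqrt\pi}2\operatorname{erfc}(1)=.37893\ldots$$

Also,

$$e^{y^2/2}\{1-E[(y-2S)^2K_y(S)]\}=(8-y^2)w+4yw'-3e^{y^2/2}.$$

The coefficient of $(y^2/2)^j/j!$ on the right is $8(j+1)w_j-2jw_{j-1}-3$. For $j=0,\dots,4$, these coefficients exceed $.03,\ .11,\ .15,\ .16,\ .16$ respectively.

Starting from $w_2=.1719\ldots$, the recursion gives $1/(2j+3)\le w_j\le1/(2j+1)$ for all $j\ge2$. For $j\ge5$, express $w_j$ through $w_{j-1}$ and use $w_{j-1}\le1/(2j-1)$. The coefficient is then at least $(6j-27)/(2j-1)^2>0$. So (16) holds, $J\ge1-3\varepsilon$, and Theorem 3 is proved.

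**Jumps, the Upper Bound:** Let $\varphi$ be as in Theorem 4, with jumps $d_j$ at the points $x_j$. Adding narrow linear ramps at the jumps gives an $H^1$ majorant of $|\varphi|$ with $L^2$ norm arbitrarily near one. Hence $J_c<\infty$.

Integration by parts gives

$$s^2p(s)=\frac1\pi\Big|\sum_jd_je^{-isx_j/2}+f(s)\Big|^2,\qquad f\in L^2.$$

The average of $s^2p(s)$ over an interval therefore tends to $\Delta^2/\pi$ as its length tends to infinity, uniformly in its position. Splitting integrals into long intervals, we obtain

$$E[S^2K_y(S)]\sim\frac{\Delta^2}k\quad\text{uniformly in }y,\text{ as }k\to\infty, \tag{17}$$

$$E[|S|;\,|S|\le N]\sim\frac{2\Delta^2}\pi\log N,\qquad E\min(S^2,N^2)=O(N),\qquad\text{as }N\to\infty. \tag{18}$$

For (17), note that the logarithmic derivative of $K_y$ is bounded by $1/k$.

Let $z$ attain $c(\varepsilon)$, and set

$$b=\frac\Delta\pi\log n,\qquad k=b^2z^2,\qquad r=\frac{\log^2n}{\sqrt n},\qquad N=\frac{\sqrt n}{\log^3n}.$$

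Define

$$h(s)=k\,1_{\{|s|\le k\}}+\frac{\sqrt k}\Delta\,|s|\,1_{\{k^2\le|s|\le N\}}.$$

Consider $E[h(S)^2K_y(S)]$. The first term of $h$ contributes at most one, and contributes $o(1)$ when $|y|>k^2/2$. By (17), the second contributes at most $1+o(1)$. When $|y|\le k^2/2$, it contributes at most $4k\Delta^{-2}P(|S|\ge k^2)=o(1)$. The supremum over $y$ is thus at most $1+o(1)$.

By (7), Lemma 1 applies to $W=(1-o(1))|\eta\rangle\langle\eta|$, where $\eta=h(S)\varphi$. By (18), $Eh(S)\sim k+b\sqrt k$. Since $rN\to0$,

$$\langle\eta,U_t\varphi\rangle=E[h(S)\cos(tS/2)]\sim k+b\sqrt k$$

uniformly for $|t|\le2r$. The constant of Lemma 2 therefore satisfies

$$J'\sim(1-\varepsilon)(k+b\sqrt k)^2-k^2=c(\varepsilon)b^4,$$

and $r^2(J'+k^2)\to0$.

It remains to find $s_0$. By (8), a block of $\lfloor n/\log^3n\rfloor$ copies gives an estimate within $r$ of $\theta$ with probability $1-O(1/\log n)$. Take the median of $\lceil\log^2n\rceil$ independent such estimates. This uses $o(n)$ copies and fails with probability $o(n^{-2})$. Lemma 2, followed by projection on $[-a,a]$, gives

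$$R_n\le\frac{1+o(1)}{n\,c(\varepsilon)b^4}.$$

**Jumps, the Lower Bound:** Here $J=\infty$, so (9) cannot be applied directly. We restrict $\theta$ to a fine lattice, on which high frequencies act like lower ones.

Keep $b$ as above, but now take $N=\sqrt n\log^5n$. Let $\tilde S$ be $S$ reduced modulo $2N$ to $[-N,N]$. Then

$$e^{-i\theta\tilde S/2}=U_\theta\qquad\text{for }\theta\in(2\pi/N)\mathbb Z. \tag{19}$$

The operator $\tilde S$ is bounded, satisfies $\Pi\tilde S\Pi=-\tilde S$, and has an even spectral density in $\varphi$. The construction leading to (13) applies to it without change. It gives a state in $\mathcal N_\varepsilon$ with an ensemble whose cost, computed with $\tilde S$, is at most

$$\tilde J=\sup_k\{(1-\varepsilon)\tilde\Lambda(k)-k^2\},\qquad\tilde\Lambda(k)=\inf_\mu E[1/C_\mu(\tilde S)].$$

To bound $\tilde\Lambda$, let $k=b^2z^2$, with $z$ in a fixed compact subset of $(0,\infty)$. Take $\mu=w\delta_0+(1-w)\nu$, where $w=z/(1+z)$ and $\nu$ has density $1/(2|y|\log2N)$ on $1\le|y|\le2N$.

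For $|s|\le k^{3/2}$, use $C_\mu(s)\ge w/(s^2+k^2)$. For $k^{3/2}<|s|\le N$, integration over $|y-s|\le k^{5/4}$ gives

$$C_\mu(s)\ge(1-o(1))\frac{(1-w)\pi}{2k|s|\log N}.$$

Since $|\tilde S|\le\min(|S|,N)$, (18) yields, uniformly in $z$,

$$\tilde\Lambda(k)\le\frac{k^2+O(k^{3/2})}w+(1+o(1))\frac{b^2k}{1-w}=(1+o(1))\,b^4z^2(1+z)^2.$$

Values of $z$ near zero contribute arbitrarily little to $\tilde J/b^4$, because $\tilde\Lambda$ increases. Large values contribute negatively, because $\tilde\Lambda(k)/k^2$ decreases and $(1-\varepsilon)(1+1/z)^2<1$ for large $z$. Hence

$$\tilde J\le(c(\varepsilon)+o(1))b^4.$$

Apply (9) with the generator $\tilde S$ on the interval $|\theta|\le n^{-1/2}$, after projecting the estimator on that interval. For some $\theta$ in the interval,

$$\|(\bar T-\theta)\Psi_\theta\|\ge(n\tilde J+\pi^2n)^{-1/2}\ge(1-o(1))\,(n\,c(\varepsilon)b^4)^{-1/2}.$$

Move $\theta$ toward zero to the nearest point of $(2\pi/N)\mathbb Z$. We have $\|\bar T-\theta\|\le2n^{-1/2}$ and $\|d\Psi_\theta/d\theta\|\le(n\tilde J)^{1/2}/2$. The left side therefore changes by at most

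$$\frac{2\pi}N\big(1+\tilde J^{1/2}\big)=O(n^{-1/2}\log^{-3}n),$$

which is negligible.

By (19), at the new point $\Psi_\theta$ reduces to $n$ copies of a true translate of a member of $\mathcal N_\varepsilon$. Thus

$$R_n\ge\frac{1-o(1)}{n\,c(\varepsilon)b^4}.$$

Since $b=(\Delta/\pi)\log n$, this proves Theorem 4. ∎

## References

[S] The source paper, on least informative distributions in ε-contamination neighborhoods of densities that need not be log-concave.

Aliakbarpour, M., Braverman, V., Chia, N.-H. and Liu, Y. (2025). Adversarially robust quantum state learning and testing. *Proc. IEEE Symp. Foundations of Computer Science.*

Apellaniz, I., Kleinmann, M., Gühne, O. and Tóth, G. (2017). Optimal witnessing of the quantum Fisher information with few measurements. *Phys. Rev. A* 95, 032330.

Barndorff-Nielsen, O. E. and Gill, R. D. (2000). Fisher information in quantum statistics. *J. Phys. A* 33, 4481–4490.

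Collins, J. R. and Wiens, D. P. (1985). Minimax variance M-estimators in ε-contamination models. *Ann. Statist.* 13, 1078–1096.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Helstrom, C. W. (1976). *Quantum Detection and Estimation Theory.* Academic Press.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Martin, R. D. and Masreliez, C. J. (1975). Robust estimation via stochastic approximation. *IEEE Trans. Inform. Theory* 21, 263–271.

Tóth, G. and Petz, D. (1). Extremal properties of the variance and the quantum Fisher information. *Phys. Rev. A* 87 (2013), 032324.

Tsang, M., Nair, R. and Lu, X.-M. (2016). Quantum theory of superresolution for two incoherent optical point sources. *Phys. Rev. X* 6, 031033.

Willems, J. C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control* 16, 621–634.

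Yu, S. (2013). Quantum Fisher information as the convex roof of variance. arXiv:1302.5311.
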